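# Stochastic Approximation in Banach Spaces Without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which i.i.d. noise sequences stochastic approximation can overcome when the step sizes may be chosen freely and *no moment is assumed*. One criterion holds on all separable Banach spaces. On a Hilbert space it becomes an explicit test, in which the truncated means of the noise enter only through Hilbert–Schmidt operators. In finite dimensions the test is the weak law of large numbers along a subsequence. In contrast, on *every* infinite dimensional space the algorithm can converge although the sample mean of the noise tends to infinity almost surely.

## 1. Introduction

Let $\mathbb B$ be a real separable Banach space. Suppose that we seek the zero $x^*$ of a map $G:\mathbb B\to\mathbb B$ whose values are observed with error. In the form studied by Karandikar and Rao [5, 6], the scheme of Robbins and Monro [13] is
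$$X_0=x_0,\qquad X_{n+1}=X_n-\beta_n\bigl(G(X_n)+\lambda_n(X_0,\dots,X_n)W_n\bigr),\quad n\ge0.\tag{1}$$
Here the $\lambda_n$ are scalar multipliers, and we take $W_0,W_1,\dots$ to be independent copies of a random vector $W$. It is shown in [6] that $X_n\to x^*$ almost surely on any Banach space, provided that $W$ is integrable with mean zero and the $\beta_n$ decrease suitably.

The law of the noise comes with the problem, but the step sizes are ours to choose. So we ask:

*For which laws of $W$ is there some step size sequence that makes this conclusion true?*

If $G(x)=x$, $\lambda_n=1$ and $\beta_n=1/(n+1)$, then $-X_n$ is the sample mean $\overline W_n=(W_0+\dots+W_{n-1})/n$, and integrability cannot be avoided. Other steps give the weighted averages of Jamison, Orey and Pruitt [4]. Wright, Platt and Robertson [14] showed by examples that on the line these averages can converge for very heavy tails.

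For stochastic approximation, sufficient conditions at or near a first moment go back to Goodsell and Hanson [3]; see [12] for recent work relating moments to step sizes. Closest to our question is the work of Karandikar, Rao and Vidyasagar [7], which covers certain symmetric noises on $\mathbb R^d$ that have no mean. Sufficient conditions of three-series type on uniformly smooth spaces are in [5].

Our conditions are necessary as well as sufficient, and symmetry is not assumed. To our knowledge the explicit tests are new even for $\mathbb B=\mathbb R$.

## 2. Main Results

As in [6], we consider Borel maps $G$ and $\lambda_n$ such that, for some $\tau>0$, $0\le\rho<1$ and $C>0$,
$$\|x-x^*-\tau G(x)\|\le\rho\|x-x^*\|\quad\forall x\in\mathbb B,\tag{2}$$
$$|\lambda_n(u_0,\dots,u_n)|\le C\bigl(1+\max_{k\le n}\|u_k\|\bigr).\tag{3}$$
A *step size sequence* is a sequence of constants $\beta_n\in(0,1)$ with $\beta_n\to0$ and $\sum\beta_n=\infty$. It *removes* $W$ if $X_n\to x^*$ almost surely for every $x_0$ and all $G,\{\lambda_n\}$ satisfying (2) and (3). We call $W$ *removable* if such a sequence exists.

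Write $\|Z\|_0=\mathbb E\min(1,\|Z\|)$. This quantity is subadditive and metrizes convergence in probability.

**Theorem 1.** *On any separable Banach space, the following are equivalent.*

*(a) $W$ is removable.*

*(b) For some step size sequence, the scheme (1) with $G(x)=x$ and $x_0=0$ converges to $0$ in probability for every bounded sequence of constants $\lambda_n$.*

*(c) For some step size sequence,*
$$\lim_{N\to\infty}\ \sup\Bigl\{\bigl\|\textstyle\sum_{n\in A}\beta_nW_n\bigr\|_0:\ A\subset[N,\infty)\text{ finite}\Bigr\}=0.\tag{4}$$

*Every step size sequence satisfying (4) removes $W$, and so does its nonincreasing rearrangement. Conditions (a)–(c) hold whenever a subsequence of $\overline W_n$ tends to $0$ in probability.*

For $t>0$ and $1<p<\infty$, put
$$m(t)=\mathbb E\bigl[W\mathbf 1_{\{\|W\|\le t\}}\bigr],\qquad q_p(t)=t\,\mathbb E\min\bigl(1,\|W\|^p/t^p\bigr).$$
Both are defined for every $W$. On a Hilbert space they answer the question completely, with or without multipliers.

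**Theorem 2.** *Let $\mathbb B$ be a Hilbert space.*

*(i) $W$ is removable if and only if*
$$\liminf_{t\to\infty}\bigl(q_2(t)+\|Tm(t)\|\bigr)=0\quad\text{for every Hilbert–Schmidt operator }T.\tag{5}$$

*(ii) Suppose that $\lambda_n\equiv1$. Some step size sequence gives $X_n\to x^*$ almost surely, for all $x_0$ and all $G$ satisfying (2), if and only if*
$$\liminf_{t\to\infty}\bigl(q_2(t)+\langle f,m(t)\rangle\bigr)\le0\quad\text{for every }f\in\mathbb B.\tag{6}$$

*(iii) If $\dim\mathbb B<\infty$, then $W$ is removable if and only if a subsequence of $\overline W_n$ tends to $0$ in probability.*

Part (iii) characterizes the finite dimensional spaces.

**Theorem 3.** *Every infinite dimensional separable Banach space carries a removable $W$ such that $\|\overline W_n\|\to\infty$ almost surely.*

Finally we identify the role of geometry. An operator is *absolutely summing* if it sends unconditionally convergent series to absolutely convergent ones. The Banach space form of (5) is
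$$\liminf_{t\to\infty}\bigl(q_p(t)+\|Tm(t)\|\bigr)=0\quad\text{for every absolutely summing }T\text{ with domain }\mathbb B.\tag{$C_p$}$$
Type and cotype are meant in the Rademacher sense [10, Chapter 9].

**Theorem 4.** *Let $1<p\le2\le r<\infty$.*

*(i) Every $W$ satisfying $(C_p)$ is removable if and only if $\mathbb B$ has type $p$.*

*(ii) Every removable $W$ satisfies $(C_r)$ if and only if $\mathbb B$ has cotype $r$.*

*(iii) Suppose that $\mathbb B$ has no type greater than $1$, as is the case for $C[0,1]$. For every random variable $R\ge0$ with $\mathbb ER=\infty$, there is a symmetric $W$ which is not removable and whose norm has the law of $R$.*

*The counterexamples in (i) and (ii) are also symmetric.*

**Remark 1.** A space of type 2 and cotype 2 is isomorphic to a Hilbert space, by Kwapień's theorem. On any other space, Theorems 1, 2 and 4 give a symmetric $W$ such that exactly one of $W$ and $\varepsilon\|W\|e$ is removable. Here $\varepsilon$ is an independent random sign and $e$ is a unit vector. Thus a test using only $m$ and the law of $\|W\|$ exists *only* on spaces isomorphic to a Hilbert space. For the analogous role of type and cotype in the theory of Lévy measures, see Araujo and Giné [1].

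**Remark 2.** Suppose that $W$ is symmetric and $\mathbb E[\|W\|/\log(2+\|W\|)]<\infty$. Fubini's theorem gives $\int_2^\infty q_p(t)\,(t\log t)^{-1}dt<\infty$, so $(C_p)$ holds for every $p>1$. By Theorem 4, all such noises are removable exactly when $\mathbb B$ has some type greater than 1. On $C[0,1]$, no weaker condition on the law of $\|W\|$ can replace the integrability assumed in [6], whatever the step sizes.

We first isolate the two arguments that involve no randomness.

## 3. Deterministic sequences

The first lemma is essentially Theorem 5 of [5]. We include a short proof.

**Lemma 5.** *Let $G$ satisfy (2), let $\{\beta_n\}$ be a step size sequence, and suppose that $\sum\beta_nz_n$ converges in $\mathbb B$. Let*
$$x_{n+1}=x_n-\beta_n\bigl(G(x_n)+\phi_nz_n\bigr),$$
*where $\phi_n$ is nondecreasing and $0\le\phi_n\le C(1+\max_{k\le n}\|x_k\|)$. Then $x_n\to x^*$.*

*Proof.* Put $\gamma_n=\beta_n/\tau$, $s_n=\sum_{k\ge n}\beta_kz_k$, $v_n=x_n-x^*-\tau G(x_n)$ and $y_n=x_n-x^*-\phi_ns_n$. Then
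$$y_{n+1}=(1-\gamma_n)y_n+\gamma_n(v_n-\phi_ns_n)-(\phi_{n+1}-\phi_n)s_{n+1}.$$
Fix $\delta>0$ with $\rho+3C\delta<1$. Take any $N$ such that $\gamma_k<1$ and $\|s_k\|\le\delta$ for $k\ge N$, and let $D_n=\max_{N\le k\le n}\|x_k-x^*\|$. Iterating the identity and using (2) gives
$$\|x_n-x^*\|\le\|y_N\|\prod_{N\le k<n}(1-\gamma_k)+\rho D_n+3\delta\phi_n,\qquad n\ge N.$$
Since $\phi_n\le CD_n+C'$ for a constant $C'$, both $D_n$ and $\phi_n$ are bounded. The product tends to zero, so
$$\limsup_n\|x_n-x^*\|\le\rho\sup_{k\ge N}\|x_k-x^*\|+3\delta\sup_n\phi_n.$$
Let $N\to\infty$ and then $\delta\to0$. ∎

Let $K$ be the unit ball of $\mathbb B^*$, which is compact in the weak\* topology. For a Borel probability measure $\sigma$ on $K$, define $T_\sigma:\mathbb B\to L^1(\sigma)$ by $(T_\sigma x)(f)=f(x)$. This operator is absolutely summing, since an unconditionally convergent series satisfies
$$\textstyle\sum_n\|T_\sigma x_n\|\le\sup_{f\in K}\sum_n|f(x_n)|<\infty.$$

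The next lemma will tell us how long to use each step size. Its proof is the separation argument behind Pietsch's domination theorem [2, Chapter 2].

**Lemma 6.** *Let $y_l\in\mathbb B$ and $c_l\ge0$ satisfy $\liminf_l(c_l+\|T_\sigma y_l\|)=0$ for every $\sigma$. For all $k$ and $\delta>0$ there is a finitely supported probability vector $(\nu_l)_{l\ge k}$ with*
$$\sum_l\nu_lc_l+\sup_{f\in K}\sum_l\nu_l|f(y_l)|<\delta.$$

*Proof.* Define $h_l\in C(K)$ by $h_l(f)=c_l+|f(y_l)|$. If the assertion fails, the convex hull of $\{h_l:l\ge k\}$ misses the open convex set $\mathcal U=\{h:\max h<\delta\}$. The Hahn–Banach theorem then gives a nonzero signed measure $\sigma$ such that
$$\textstyle\int h\,d\sigma\le\int h_l\,d\sigma\qquad(h\in\mathcal U,\ l\ge k).$$
As $\mathcal U$ contains the cone of nonpositive functions, $\sigma$ is positive, and we normalize it to have mass one. Taking $h$ constant gives $c_l+\|T_\sigma y_l\|\ge\delta$ for all $l\ge k$, a contradiction. ∎

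## 4. Proofs of the Main Theorems

Throughout, $\varepsilon_i$ are independent random signs. Facts (F1)–(F5) are in [10, Chapters 2, 4, 6 and 9].

**(F1)** A series of independent random vectors that converges in probability converges almost surely.

**(F2)** (Hoffmann-Jørgensen) Consider a family of finite sums of independent random vectors of norm at most 1. If the maximal norms of their partial sums are bounded in probability, they are bounded in every $L^s$, $s<\infty$.

**(F3)** For independent centered $U_n$, type $p$ gives $\mathbb E\|\sum U_n\|^p\le c\sum\mathbb E\|U_n\|^p$, and cotype $r$ gives $\sum\mathbb E\|U_n\|^r\le c\,\mathbb E\|\sum U_n\|^r$.

**(F4)** (Lévy, Kahane) For independent symmetric $Y_i$, we have $\mathbb P(\max\|Y_i\|>u)\le2\mathbb P(\|\sum Y_i\|>u)$. If $|a_i|\le|b_i|$, then $\mathbb P(\|\sum a_i\varepsilon_ix_i\|>u)\le2\mathbb P(\|\sum b_i\varepsilon_ix_i\|>u)$. All moments of $\|\sum\varepsilon_ix_i\|$ are comparable, so this variable is at least half its mean with probability at least an absolute constant $c_0>0$.

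**(F5)** (Maurey, Pisier) A space with no type greater than 1 contains almost isometric copies of every $\ell_1^N$. A space with no finite cotype contains almost isometric copies of every $\ell_\infty^N$. If the cotype is finite and the $\zeta_i$ are i.i.d. symmetric real variables with all moments finite, then $\mathbb E\|\sum\zeta_ix_i\|\le c\,\mathbb E\|\sum\varepsilon_ix_i\|$, with $c$ independent of the family $(x_i)$.

**(F6)** (Montgomery-Smith [11]) Partial sums of i.i.d. random vectors satisfy $\mathbb P(\|S_j\|>u)\le3\mathbb P(\|S_n\|>u/10)$ for $j\le n$.

For independent random vectors $Z_n$, write
$$Z_n'=Z_n\mathbf 1_{\{\|Z_n\|\le1\}},\qquad a_n=\mathbb EZ_n',\qquad U_n=Z_n'-a_n.$$
When $Z_n=\beta_nW_n$, we have
$$a_n=\beta_nm(1/\beta_n),\qquad \mathbb P(\|Z_n\|>1)+\mathbb E\|Z_n'\|^p=\beta_nq_p(1/\beta_n).\tag{7}$$

We need an unconditional form of the three-series theorem. Its second part uses the known contraction principle for predictable multipliers; see [9, Chapter 5].

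**Lemma 7.** *Each of the following statements implies the next.*

*(i) Every subseries of $\sum Z_n$ converges in probability.*

*(ii) $\sum\mathbb P(\|Z_n\|>1)<\infty$, the series $\sum a_n$ converges unconditionally, and $\sum U_n$ converges in $L^1$.*

*(iii) $\sum\psi_nZ_n$ converges almost surely whenever $|\psi_n|\le1$ and $\psi_n$ is a measurable function of $Z_0,\dots,Z_{n-1}$.*

*Under (i), $\sum U_n$ converges in every $L^s$, $s<\infty$.*

*Proof.* Assume (i). By (F1), every subseries converges almost surely. In particular $Z_n\to0$ almost surely, and the Borel–Cantelli lemma gives $\sum\mathbb P(\|Z_n\|>1)<\infty$. So every subseries of $\sum Z_n'$ converges almost surely, and by (F2) in every $L^s$. Taking expectations shows that every subseries of $\sum a_n$ converges. This proves (ii) and the last assertion.

Assume (ii). Almost surely $Z_n=a_n+U_n$ for all large $n$. The series $\sum\psi_na_n$ converges on every path, because bounded multipliers preserve unconditional convergence. Let $\widetilde U_n=U_n-U_n^*$, where $\{U_n^*\}$ is a copy of $\{U_n\}$ independent of $\{Z_n\}$. For sums over any finite interval,
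$$\textstyle\mathbb E\|\sum\psi_nU_n\|\le\mathbb E\|\sum\psi_n\widetilde U_n\|\le\mathbb E\|\sum\widetilde U_n\|\le2\,\mathbb E\|\sum U_n\|.$$
The first inequality is Jensen's. For the second, replace the $\psi_n$ by 1 one at a time, starting with the last and conditioning on the variables of smaller index. No replacement decreases the expectation, since $s\mapsto\mathbb E\|y+s\widetilde U_n+\sum_{i>n}\widetilde U_i\|$ is convex and even.

Thus the martingale $\sum\psi_nU_n$ converges in $L^1$. By Doob's maximal inequality it converges almost surely. ∎

### Proof of Theorem 1

Clearly (a) implies (b).

**Step 1: (b) implies (c).** Split the indices into consecutive blocks
$$I_k=[n_k,n_{k+1}),\qquad 1\le\textstyle\sum_{n\in I_k}\beta_n<2.\tag{8}$$
Let $\delta_k$ be the maximum of $\|\sum_{n\in A}\beta_nW_n\|_0$ over $A\subset I_k$, attained at $A_k$. For $n\in I_k$, set
$$\lambda_n=\mathbf 1_{A_k}(n)\prod_{n<j<n_{k+1}}(1-\beta_j)^{-1}.$$
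These constants are bounded, by (8) and $\sup_j\beta_j<1$. Solving (1) over a block gives
$$\sum_{n\in A_k}\beta_nW_n=X_{n_k}\prod_{j\in I_k}(1-\beta_j)-X_{n_{k+1}}.$$
Hence $\delta_k\to0$. Keep infinitely many blocks whose $\delta_k$ have a finite sum, and concatenate their steps. Since the $W_n$ are i.i.d., the resulting step size sequence satisfies (4).

**Step 2: (c) implies (a).** By (4), the variables $Z_n=\beta_nW_n$ satisfy (i), and hence (ii), of Lemma 7. Put $\phi_n=C(1+\max_{k\le n}\|X_k\|)$ and $\psi_n=\lambda_n(X_0,\dots,X_n)/\phi_n$. Then $\sum\beta_n\psi_nW_n$ converges almost surely, and Lemma 5 applies with $z_n=\psi_nW_n$. Note that only statement (ii) of Lemma 7 was needed.

Condition (4) is unchanged by permuting the steps, which gives the assertion about rearrangement.

**Step 3: the weak law.** Choose increasing integers $N_k\ge2$ with $\|\overline W_{N_k}\|_0\le2^{-k}$. Let the $k$th block consist of $N_k$ steps of size $1/N_k$. Integrating (F6) shows that $\|\sum_{n\in A}\beta_nW_n\|_0\le30\cdot2^{-k}$ for every subset $A$ of this block. So (4) holds. ∎

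The following lemma gives the "if" parts of Theorem 4(i) and (ii).

**Lemma 8.** *(a) If $\mathbb B$ has type $p$ and $\liminf_{t\to\infty}(q_p(t)+\|T_\sigma m(t)\|)=0$ for every $\sigma$, then $W$ is removable.*

*(b) If $\mathbb B$ has cotype $r$ and $W$ is removable, then $(C_r)$ holds.*

*Proof.* (a) For $t\le s\le2t$,
$$q_p(s)\le2q_p(t),\qquad\|m(s)-m(t)\|\le s\,\mathbb P(\|W\|>t)\le2q_p(t).\tag{9}$$
So the hypothesis also holds with $t$ restricted to powers of 2. For each $k\ge2$, apply Lemma 6 with $y_l=m(2^l)$, $c_l=q_p(2^l)$ and $\delta=2^{-k}$. Form a block containing $\lfloor2^l\nu_l\rfloor$ steps of size $2^{-l}$, for each $l\ge k$. Its steps add up to at least $1-\sum_{l\ge k}2^{-l}\ge1/2$. Concatenating the blocks therefore gives a step size sequence.

On the $k$th block, $\sum\beta_nq_p(1/\beta_n)\le2^{-k}$, and every subsum of the $a_n$ has norm at most $2^{-k}$. By (7), (F3) and $\mathbb E\|U_n\|^p\le2^p\mathbb E\|Z_n'\|^p$, statement (ii) of Lemma 7 holds. Step 2 above shows that $W$ is removable.

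(b) Take steps satisfying (4). Lemma 7 and (F3) give $\sum\mathbb E\|U_n\|^r<\infty$. Since $\sum a_n$ converges unconditionally, its finite signed sums are bounded, so cotype also gives $\sum\|a_n\|^r<\infty$. Moreover $\sum\|Ta_n\|<\infty$ for every absolutely summing $T$. By (7),
$$\textstyle\sum_n\beta_n\bigl(q_r(1/\beta_n)+\|Tm(1/\beta_n)\|\bigr)<\infty.$$
As $\sum\beta_n=\infty$ and $\beta_n\to0$, this proves $(C_r)$. ∎

### Proof of Theorem 2

**Step 1: parts (i) and (iii).** A Hilbert space has type 2 and cotype 2. If $T$ is Hilbert–Schmidt and $g$ is a centered Gaussian vector with covariance $T^*T$, then
$$\sum_n\|Tx_n\|=\sqrt{\pi/2}\;\mathbb E\sum_n|\langle g,x_n\rangle|\le\sqrt{\pi/2}\;\mathbb E\|g\|\,\sup_{f\in K}\sum_n|\langle f,x_n\rangle|.$$
So $T$ is absolutely summing, and (5) is necessary by Lemma 8(b).

Conversely, given $\sigma$, the positive operator $S$ defined by $\langle Sx,x\rangle=\int\langle f,x\rangle^2d\sigma(f)$ has trace at most 1. Thus $S^{1/2}$ is Hilbert–Schmidt, and $\|T_\sigma x\|\le\|S^{1/2}x\|$. So (5) is sufficient by Lemma 8(a).

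In finite dimensions we may take $T=I$. For removable $W$, (5) and (9) then give $q_2(n)+\|m(n)\|\to0$ along a sequence of integers. Truncation and Chebyshev's inequality yield
$$\mathbb P\bigl(\|\overline W_n-m(n)\|>\delta\bigr)\le(1+\delta^{-2})\,q_2(n).\tag{10}$$
This proves one direction of (iii). The other is in Theorem 1.

**Step 2: necessity of (6).** Take $G(x)=x$, $Z_n=\beta_nW_n$ and the blocks (8). We have $Z_n=X_n-X_{n+1}-\beta_nX_n$, and $X_n\to0$ almost surely. So the partial sums of the $Z_n$ within $I_k$ tend to zero uniformly, almost surely, as $k\to\infty$. It follows that $\sum\mathbb P(\|Z_n\|>1)<\infty$, and that the same convergence holds for the $Z_n'$. By (F2),
$$\textstyle\|\sum_{I_k}a_n\|^2+\sum_{I_k}\mathbb E\|U_n\|^2=\mathbb E\|\sum_{I_k}Z_n'\|^2\to0.$$
Choose $L$ with $\mathbb P(\|W\|\le L)\ge1/2$. On the event $\|W_n\|\le L$ we have $\|a_n\|\le\|U_n\|+L\beta_n$. Hence $\|a_n\|^2\le4\mathbb E\|U_n\|^2+4L^2\beta_n^2$, and $\sum_{I_k}\|a_n\|^2\to0$. By (7), for every $f$,
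$$\textstyle\sum_{n\in I_k}\beta_n\bigl(q_2(1/\beta_n)+\langle f,m(1/\beta_n)\rangle\bigr)\to0.$$
Together with (8), this gives (6).

**Step 3: sufficiency of (6).** For each $k\ge1$, the origin of $\mathbb B\times\mathbb R$ lies in the closed convex hull of $\{(m(t),q_2(t)):t\ge k+1\}$. Otherwise there would be $f$, $b$ and $\delta>0$ with $\langle f,m(t)\rangle+bq_2(t)\ge\delta$ for all $t\ge k+1$. Since $q_2\ge0$, we could increase $b$ to be positive and divide by it, contradicting (6).

So there is a finitely supported probability measure $\nu_k$ on $[k+1,\infty)$ with
$$\textstyle\|\int m\,d\nu_k\|+\int q_2\,d\nu_k\le2^{-k}.$$
Let $\bar t_k=\int t\,d\nu_k$. We draw the steps at random, independently of each other and of the noise. The $k$th block has $\lceil\bar t_k\rceil$ steps, each equal to $1/t$ with probability $t\,\nu_k(\{t\})/\bar t_k$. On this block, with $Z_n=\beta_nW_n$,
$$\mathbb E\beta_n=\frac1{\bar t_k},\qquad\mathbb EZ_n'=\frac1{\bar t_k}\int m\,d\nu_k,\qquad\mathbb E\min(1,\|Z_n\|^2)=\frac1{\bar t_k}\int q_2\,d\nu_k.$$
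The steps tend to zero. They are independent and bounded with $\sum\mathbb E\beta_n=\infty$, so $\sum\beta_n=\infty$ almost surely. Statement (ii) of Lemma 7 holds, so $\sum\beta_nW_n$ converges almost surely. By Fubini's theorem, this series converges almost surely for some deterministic step size sequence. Now apply Lemma 5 with $\phi_n=1$. ∎

For Theorem 3 we prescribe the truncated means by using widely separated atoms. This is a classical device for producing limit points of sample means; compare Kesten [8].

**Lemma 9.** *Let $y_0=0,y_1,y_2,\ldots\in\mathbb B$ with $y_k\ne y_{k-1}$. There are a random vector $W$ and integers $1<n_1<n_2<\cdots$ with the following properties.*

*(i) $m(n_k)=y_k$, $q_2(n_k)\to0$, and $m(t)\in\{y_1,y_2,\dots\}$ for all large $t$.*

*(ii) $\|n_k^{-1}\sum_{i\in A}(W_i-y_k)\|_0\le2^{1-k}$ whenever $|A|\le n_k$.*

*(iii) Almost surely, for all large $k$ and all $n\in[n_{k-1},n_k]$, the point $\overline W_n$ is within distance 1 of the line through $y_{k-1}$ and $y_k$.*

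*Proof.* Let $J$ equal $k\ge1$ with probability $p_k$, and $0$ with the remaining probability. Put $W=(y_k-y_{k-1})/p_k$ on $\{J=k\}$ and $W=0$ on $\{J=0\}$. Write $\ell_k=\|y_k-y_{k-1}\|/p_k$. The variable $W^{(k)}=W\mathbf 1_{\{J\le k\}}$ has finite range and mean $y_k$, and its law is determined by $p_1,\dots,p_k$.

Start with $p_1=1/4$ and $n_0=1$. Given $p_1,\dots,p_k$, use the law of large numbers to choose $n_k>\max(n_{k-1},\ell_k,2^k\ell_k^2)$ such that
$$\mathbb E\bigl\|\overline W^{(k)}_{n_k}-y_k\bigr\|\le2^{-k},\qquad\mathbb P\Bigl(\sup_{n\ge n_k}\bigl\|\overline W^{(k)}_n-y_k\bigr\|>1\Bigr)\le2^{-k}.\tag{11}$$
Then choose $p_{k+1}\le\min(p_k/2,\,2^{-k-1}/n_k)$ so small that $\ell_{k+1}>n_k$. These choices give
$$n_k\,\mathbb P(J>k)\le2^{-k}.\tag{12}$$

We have $m(t)=y_k$ on $[\ell_k,\ell_{k+1})$, and $q_2(n_k)\le\ell_k^2/n_k+2^{-k}$. This proves (i). Deleting independent centered summands does not increase the expected norm of a sum, so (11) and (12) give (ii).

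By the Borel–Cantelli lemma, almost surely for all large $k$, none of the first $n_k$ samples has $J>k$, and $\|\overline W_n^{(k-1)}-y_{k-1}\|\le1$ for all $n\ge n_{k-1}$. For $n\le n_k$, the difference $\overline W_n-\overline W_n^{(k-1)}$ is then a multiple of $y_k-y_{k-1}$. This proves (iii). ∎

**Remark 3.** On $\mathbb R$, the choice $y_k=(-1)^k$ satisfies (6) but not (5), so the multipliers change the answer. On $\ell_2$, take an injective Hilbert–Schmidt $T$ and distinct $y_k$ dense in $\{x:\|Tx\|>1\}$. This set meets every subspace of finite codimension. So the equality in (5) holds for every operator of finite rank, and yet $W$ is not removable.

### Proof of Theorem 3

By the Dvoretzky–Rogers theorem [2, Chapter 1], every square summable positive sequence is the sequence of norms of an unconditionally convergent series in $\mathbb B$. Choose such a series $\sum x_j$ with $\|x_j\|=j^{-2/3}$, and functionals $f_j$ of norm one with $f_j(x_j)=\|x_j\|$. Put $y_{2j-1}=jx_j$, and choose
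$$y_{2j}\in\ker f_j\cap\ker f_{j+1},\qquad\|y_{2j}\|=4(j+1)^{1/3}.$$
Let $W$ be given by Lemma 9.

For $u\in\{y_{2j-1},y_{2j+1}\}$ and every real $s$,
$$\|(1-s)u+sy_{2j}\|\ge\|u\|/2\ge j^{1/3}/2.$$
When $|s|\le1/2$, this follows by applying the functional that norms $u$. When $|s|>1/2$, it follows from $|1-s|\le3|s|$ and the triangle inequality. By Lemma 9(iii), $\|\overline W_n\|\to\infty$ almost surely.

Let the $j$th block consist of $n_{2j-1}$ steps of size $1/(jn_{2j-1})$. They add up to $1/j$, so we obtain a step size sequence. By Lemma 9(ii), any subsum of $\sum\beta_nW_n$ within this block has the form $\alpha_jx_j+E_j$, with $\alpha_j\in[0,1]$ constant and $\|E_j\|_0\le4^{1-j}$. Unconditional convergence makes the tails of $\sum\alpha_jx_j$ small uniformly in $(\alpha_j)$. Hence (4) holds, and $W$ is removable. ∎

### Proof of Theorem 4

By Lemma 8, only the counterexamples remain. We use two observations. If $(Y,Z)$ and $(Y,-Z)$ have the same law, then
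$$\mathbb P(\|Y\|>u)\le2\,\mathbb P(\|Y+Z\|>u).\tag{13}$$
If (4) holds and the $A_k$ are disjoint finite sets, then
$$\textstyle\sum_{n\in A_k}\beta_nW_n\to0\quad\text{in probability}.\tag{14}$$
We write $q_p^Y$ for the function $q_p$ of a variable $Y$.

**Step 1: a common construction.** Suppose that vectors $x_{k,1},\dots,x_{k,N_k}$ and numbers $b_k>0$ are given. We choose integers $1=t_0<t_1<\cdots$ successively. Put $\theta_k=b_k/t_k$. We require that $N_k\theta_k\le2^{-k}/t_{k-1}$ and that the intervals $L_k=[2^{-k}t_k,2^kt_k)$, $k\geq1$, be disjoint subsets of $(1,\infty)$. Further lower bounds on $t_k$ are imposed below.

Let $\xi$ be a symmetric real variable such that, for $s\ge1$,
$$\mathbb P(|\xi|>s)=\begin{cases}1/(2^kt_k),&s\in L_k,\\ 1/s,&s\notin\bigcup_kL_k.\end{cases}$$
Integrating this tail gives, for $1<p\le2$,
$$q_p^\xi(t_k)\le\tfrac p{p-1}2^{-k(p-1)}+2^{-k}\to0.\tag{15}$$
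Let $\eta_{k,i}\in\{0,1,-1\}$ be symmetric, independent of each other and of $\xi$, with $\mathbb P(\eta_{k,i}\ne0)=\theta_k$. Fix a unit vector $e$, and put
$$V_k=t_k\sum_i\eta_{k,i}x_{k,i},\qquad W=\xi e+\sum_kV_k.$$
Almost surely only finitely many $V_k$ are nonzero. The vector $W$ is symmetric, so $m=0$.

Write $W=\xi e+V_{<k}+V_k+V_{>k}$. The variable $V_{<k}$ has finite range, and its law is fixed before $t_k$ is chosen. Also
$$t_k\,\mathbb P(V_{>k}\ne0)\le2^{-k}.\tag{16}$$

**Step 2: part (i).** Suppose that $\mathbb B$ does not have type $p$. Take $b_k=4^k$. By (F4) we can choose the vectors so that
$$\textstyle\sum_i\|x_{k,i}\|^p\le8^{-k},\qquad\mathbb P\bigl(\|\sum_i\varepsilon_ix_{k,i}\|>2^{k+2}\bigr)\ge c_0.$$
Separating the cases of one and of several nonzero $\eta_{k,i}$ gives
$$q_p^{V_k}(t_k)\le2^{-k}+16^kN_k^2/t_k.$$
Take $t_k$ so large that this bound and $q_p^{V_{<k}}(t_k)$ are at most $2^{1-k}$. With (15) and (16), we get $q_p(t_k)\to0$. So $(C_p)$ holds.

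Suppose that some step size sequence satisfies (4). By (13) and Lemma 7, $\sum\mathbb P(\beta_n|\xi|>1)<\infty$. Thus the steps with $1/\beta_n\notin\bigcup L_k$ have a finite sum. For infinitely many $k$, the finite set $A_k=\{n:1/\beta_n\in L_k\}$ therefore satisfies $\sum_{A_k}\beta_n\ge2^{-k}$.

Fix such a $k$. Then $|A_k|\theta_k\ge1$, and $t_k\beta_n>2^{-k}$ on $A_k$. The copies of $V_k$ contribute $\sum_i\zeta_ix_{k,i}$ to $\sum_{A_k}\beta_nW_n$, where $\zeta_i=\sum_{n\in A_k}t_k\beta_n\eta_{k,i}^{(n)}$ and the superscript denotes the $n$th copy. The $\zeta_i$ are independent and symmetric, and (F4) gives
$$\mathbb P(|\zeta_i|>2^{-k})\ge\tfrac12\bigl(1-(1-\theta_k)^{|A_k|}\bigr)>\tfrac14.$$
So we can couple them with independent Bernoulli variables $\chi_i$ of mean $1/4$ in such a way that $2^{-k}\chi_i\le|\zeta_i|$.

A random partition of the indices into four classes writes $\sum\varepsilon_ix_{k,i}$ as a sum of four variables, each distributed as $\sum\chi_i\varepsilon_ix_{k,i}$. By (F4) and (13),
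$$\textstyle c_0\le4\,\mathbb P\bigl(\|\sum\chi_i\varepsilon_ix_{k,i}\|>2^k\bigr)\le8\,\mathbb P\bigl(\|\sum\zeta_ix_{k,i}\|>1\bigr)\le16\,\mathbb P\bigl(\|\sum_{A_k}\beta_nW_n\|>1\bigr).$$
This contradicts (14), so $W$ is not removable.

**Step 3: part (ii).** Suppose that $\mathbb B$ does not have cotype $r$. Now let the $\zeta_i$ be i.i.d., each the sum of a Poisson(1) number of random signs. The ratio
$$\textstyle(\sum\|x_i\|^r)^{1/r}\big/\,\mathbb E\|\sum\zeta_ix_i\|$$
is unbounded over finite families in $\mathbb B$. If $\mathbb B$ has finite cotype, this follows from the comparison in (F5). Otherwise use the copies of $\ell_\infty^N$ and the bound $\mathbb E\max_{i\le N}|\zeta_i|=O(\log N)$.

Take $b_k=1$ and choose the vectors so that
$$\textstyle\sum_i\|x_{k,i}\|^r\ge2^{k(r+1)},\qquad\mathbb E\|\sum_i\zeta_ix_{k,i}\|\le2^{-k}\,\mathbb E|\zeta_1|\le2^{-k}.$$
Jensen's inequality then gives $\|x_{k,i}\|\le1$.

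For fixed $k$, as $t_k\to\infty$, the average of $t_k$ copies of $V_k$ converges in law to $\sum\zeta_ix_{k,i}$. The corresponding average for $V_{<k}$ converges to zero. Take $t_k$ so large that both averages have $\|\cdot\|_0\le2^{1-k}$. By (10), (15) and (16), $\overline W_{t_k}\to0$ in probability. So $W$ is removable by Theorem 1.

On the other hand, $q_r^\xi(s)\ge1$ for $s\ge1$ outside $\bigcup L_k$. For $s\in L_k$, the events on which exactly one $\eta_{k,i}$ is nonzero give
$$q_r^{V_k}(s)\ge s\,\theta_k(1-N_k\theta_k)\,2^{-kr}\sum_i\|x_{k,i}\|^r\ge\tfrac12.$$
By (13), $q_r(s)\ge1/4$ for all $s\ge1$. So $(C_r)$ fails.

**Step 4: part (iii).** Since $\mathbb ER=\infty$, we can choose integers $0=\ell_0<\ell_1<\cdots$ with
$$\mathbb E\bigl[R\,\mathbf 1_{\{\ell_{k-1}<R\le\ell_k\}}\bigr]\ge2^{k+5}.$$
Let $N_k=4\ell_{k+1}^2$. By (F5) there are unit vectors $e_{k,1},\dots,e_{k,N_k}$ such that $\|\sum\alpha_ie_{k,i}\|\ge\frac12\sum|\alpha_i|$ for all scalars $\alpha_i$. Let $J_k$ be uniform on $\{1,\dots,N_k\}$, with $R$, $\varepsilon$ and the $J_k$ independent. Define
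$$W=\varepsilon R\,e_{k,J_k}\quad\text{on }\{\ell_{k-1}<R\le\ell_k\},$$
and $W=0$ on $\{R=0\}$. Then $W$ is symmetric and $\|W\|=R$.

Take any step size sequence. For infinitely many $k$, the steps lying in $(1/\ell_{k+1},1/\ell_k]$ add up to at least $2^{-k}$. For each such $k$, select a set $A_k$ of at most $\ell_{k+1}$ of their indices with $\sum_{A_k}\beta_n\ge2^{-k}$. Put
$$Q_k=\sum_{n\in A_k}\beta_nR_n\mathbf 1_{\{\ell_{k-1}<R_n\le\ell_k\}},\qquad R_n=\|W_n\|.$$
The summands are independent and lie in $[0,1]$, and $\mathbb EQ_k\ge32$. So $\operatorname{Var}Q_k\le\mathbb EQ_k$, and Chebyshev's inequality gives $\mathbb P(Q_k<16)\le1/8$. The copies of $J_k$ indexed by $A_k$ are distinct with probability at least $7/8$.

Consequently, with probability at least $3/4$, the terms of $\sum_{A_k}\beta_nW_n$ with $\ell_{k-1}<R_n\le\ell_k$ add up to a vector of norm at least 8. By (13),
$$\textstyle\mathbb P\bigl(\|\sum_{A_k}\beta_nW_n\|>1\bigr)\ge3/8$$
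for infinitely many $k$. Thus (14) fails for every step size sequence, and $W$ is not removable. ∎
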